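# Capacity-Equivocation Regions for Several Classes of Degraded Multiple-Access Channels with Noisy Eavesdropping Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the degraded multiple-access channel (MAC) in which each of two users conceals its message from the other. Dai, Vinck, Zhuang and Luo gave inner and outer bounds on its capacity-equivocation region that differ in three inequalities.

First, we give a new outer bound for all such channels, and we close the gap for two classes of MACs when the eavesdropping links are sufficiently noisy. One class consists of the MACs that have a binary user and satisfy a nonsingularity condition. The other contains almost every MAC with $|\mathcal Y|\ge|\mathcal X_1||\mathcal X_2|$, and a nonempty open set whenever $|\mathcal Y|\ge|\mathcal X_1|+|\mathcal X_2|-1$.

Second, suppose only that neither user can mask the other and that the links have small strength $\eta$. Then the three inequalities hold up to $O(\eta^2)$, and the inner bound is exact in every direction in which the users' relative weights differ by a fixed multiple of $\eta$ or more. A binary example shows that the order $\eta^2$ is best possible and that the inner bound of Liang and Poor is not tight, even for degraded channels. A two-dimensional Gaussian example is solved under an explicit noise condition.

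## I. Introduction

Wyner [1] found the tradeoff between rate and equivocation for a wiretapper who sees a degraded copy of the receiver's output. Csiszár and Körner [2] removed the degradedness assumption, and Leung-Yan-Cheong and Hellman [3] treated Gaussian noise.

For the MAC, the eavesdropper may be an outsider or one of the senders. Tekin and Yener [4] studied a degraded Gaussian outsider. They observed that secrecy against a listener who knows the other users' codewords implies joint secrecy, and they found the secrecy sum capacity.

Eavesdropping senders were introduced by Liu, Marić, Yates and Spasojević [5], who gave bounds for one confidential and one open message, and by Liang and Poor [6]. The latter solved the degraded case with a common message and one confidential message. For two confidential messages they gave an inner bound.

The closest work is that of Dai, Vinck, Zhuang and Luo [7], on the degraded MAC with two confidential messages. Their inner bound has three inequalities in which leakage terms are subtracted from the sum rate of the MAC. Their outer bound has none of the three. To our knowledge, the region has not been determined for any open set of channels on which these inequalities matter.

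In this paper we first add a counterpart of each inequality to the outer bound (Theorem 1). We then prove that the inner bound is the whole capacity-equivocation region for two classes of MACs, provided the links are sufficiently noisy (Theorem 2). For the larger class of non-masking MACs, again with noisy links, the remaining gap is of second order (Theorem 3). Some condition on the MAC is necessary (Theorems 4 and 6).

Several ideas come from earlier work.

- Theorem 1 combines the observation of [4] with Sato's freedom to couple outputs [8]. Independent copies are a familiar converse device, as in [9].
- The sum identity of [2] is used repeatedly, and Lemma 4 is in the spirit of wringing [10].
- The Jensen step in Lemma 3 is the one behind the classical recovery form of data processing [11].
- Two-letter improvements are known for the interference channel [12]. Ours is a discrete analogue of the gain from time division in [4].
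- The condition that two outputs of a MAC be independent only when each user's inputs are appears, for a different problem, in [13].

Logarithms are natural, and $\|\cdot\|$ is the $\ell_1$ norm. The letters $r,s$ denote distributions on $\mathcal X_1,\mathcal X_2$. The letters $u,v$ denote real vectors on $\mathcal X_1,\mathcal X_2$ whose entries sum to zero. For a MAC $K$ we write
$$K(r,s)=\sum_{x_1,x_2} r(x_1)s(x_2)K(\cdot|x_1,x_2)$$
and extend this bilinearly. An input letter in place of a vector stands for its point mass.

Section II contains the model and the general theorems, Section III the examples, and Section IV the conclusion. The proofs are in the appendices.

## II. Degraded MAC with Two Confidential Messages

**Definition 1 (Encoders).** The messages $W_1,W_2$ are independent and uniform. User $k$ maps $W_k$ to $X_k^N$ using private randomness and no feedback.

**Definition 2 (Channels).** All alphabets are finite, with $|\mathcal X_k|\ge2$. A memoryless MAC $K(y|x_1,x_2)$ produces $Y^N$. User $k$ receives $Y_k^N$ from $Y^N$ over a memoryless *link*, and $K_k(y_k|x_1,x_2)$ denotes the cascade. The equivocations are
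$$\Delta_1=\tfrac1N H(W_1|Y_2^N,X_2^N),\qquad \Delta_2=\tfrac1N H(W_2|Y_1^N,X_1^N).$$

**Definition 3 (Decoder and achievable tuples).** The decoder estimates $(W_1,W_2)$ from $Y^N$. A nonnegative tuple $(R_1,R_2,R_{e1},R_{e2})$ is achievable if some sequence of codes has vanishing error probability, $H(W_k)/N\to R_k$ and $\liminf\Delta_k\ge R_{ek}$. The capacity-equivocation region $\mathcal R$ is the closure of the set of such tuples. The secrecy capacity region is its part with $R_{ek}=R_k$.

For an input law $p(q)p(x_1|q)p(x_2|q)$, put
$$C_0=I(X_1,X_2;Y|Q),\quad C_1=I(X_1;Y|X_2,Q),\quad C_2=I(X_2;Y|X_1,Q),$$
$$L_1=I(X_1;Y_2|X_2,Q),\quad L_2=I(X_2;Y_1|X_1,Q),\quad \Phi=C_0-L_1-L_2 .$$
Let $\mathcal R(t)$ be the set of tuples that satisfy, for some input law and $k=1,2$,
$$0\le R_{ek}\le R_k\le C_k,\qquad R_1+R_2\le C_0,\qquad R_{ek}\le C_k-L_k, \tag{1}$$
$$R_{e1}+R_2\le C_0-L_1+t,\quad R_1+R_{e2}\le C_0-L_2+t,\quad R_{e1}+R_{e2}\le\Phi+t. \tag{2}$$
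With time sharing made explicit, Theorems 1 and 2 of [7] state that
$$\mathcal R(0)\subseteq\mathcal R\subseteq\mathcal R(\infty).$$
These bounds differ whenever a maximizer of $\Phi$ has $C_1+C_2>C_0$ and $L_1+L_2>0$.

**Theorem 1 (Outer bound).** *Write $X=(X_1,X_2)$. Fix any channel $p(y,e_1,e_2|x,\tilde x)$ whose $y$-marginal is $K(y|x)$ and whose $(e_1,e_2)$-marginal is*
$$K_2(e_1|x_1,\tilde x_2)\,K_1(e_2|\tilde x_1,x_2). \tag{3}$$
*Every tuple in $\mathcal R$ satisfies, for some input law, both (1) and*
$$\begin{aligned}
R_{e1}+R_2&\le I(X;Y|E_1,\tilde X,Q),\\
R_1+R_{e2}&\le I(X;Y|E_2,\tilde X,Q),\\
R_{e1}+R_{e2}&\le I(X;Y|E_1,E_2,\tilde X,Q),
\end{aligned}$$
*where $\tilde X$ is a conditionally independent copy of $X$ given $Q$.*

**Corollary 1.** *If the channel (3) is stochastically degraded from $K$ for every $\tilde x$, then $\mathcal R=\mathcal R(0)$.*

*Proof.* Choose the coupling under which $X\to Y\to(E_1,E_2)$ given $\tilde X$. The three right-hand sides become $C_0-L_1$, $C_0-L_2$ and $\Phi$. ∎

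The next two definitions separate the role of the links from that of the MAC.

**Definition 4 (Strength).** A channel $E$ has strength at most $\eta$ if
$$D(Ep\,\|\,Ep')\le\tfrac\eta2\|p-p'\|^2$$
for all input distributions $p,p'$. The links have strength at most $\eta$ if all the channels $K_2(\cdot|\cdot,x_2)$ and $K_1(\cdot|x_1,\cdot)$ do.

Suppose that all entries of $E$ are at least $w$ and that $\|Ep-Ep'\|\le\tau\|p-p'\|$ for all $p,p'$. Since $D\le\chi^2\le\|Ep-Ep'\|^2/(2w)$,
$$E\text{ has strength at most }\tau^2/w. \tag{4}$$
Thus links whose rows are close to a common positive distribution have small strength.

**Definition 5 (Classes of MACs).**

- Let $\sigma(K)$ be the largest $\sigma$ such that $\|K(u,s)\|\ge\sigma\|u\|$ and $\|K(r,v)\|\ge\sigma\|v\|$ for all $r,s,u,v$. The MAC is *non-masking* if $\sigma(K)>0$.
- It is *regular* if, for all $r,s$, the equation $K(u,s)+K(r,v)=0$ forces $u=0$ and $v=0$. That is, $(r,s)\mapsto K(r,s)$ has an injective derivative everywhere. By compactness, regular MACs are non-masking.
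- It *reveals user $k$* if, over all joint laws of $(X_1,X_2)$, the law of $Y$ determines the law of $X_k$.

**Theorem 2 (Capacity-equivocation region).**

*(a) Let $K$ be regular, with at least one binary input alphabet. There is $\eta_0>0$ such that $\mathcal R=\mathcal R(0)$ for all links of strength at most $\eta_0$.*

*(b) Let $K^0$ be a regular MAC, on any alphabets, that reveals at least one user. There are $\epsilon,\eta_0>0$ such that $\mathcal R=\mathcal R(0)$ for every MAC $K$ with $\max_x\|K(\cdot|x)-K^0(\cdot|x)\|<\epsilon$ and all links of strength at most $\eta_0$.*

**Remark 1.** The scope of Theorem 2 is as follows.

- A MAC with linearly independent rows is regular and reveals both users. So (b) covers almost every MAC with $|\mathcal Y|\ge|\mathcal X_1||\mathcal X_2|$.
- Part (b) covers a nonempty open set whenever $|\mathcal Y|\ge|\mathcal X_1|+|\mathcal X_2|-1$. To see this, mark one letter in each input alphabet. Let $K^0$ choose a user $k$ at random, and output $(k,x_k)$ if $x_k$ is unmarked and a blank otherwise.
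- Setting $R_{ek}=R_k$ gives the next corollary.

**Corollary 2.** *Under the hypotheses of Corollary 1 or Theorem 2, the secrecy capacity region is the union over input laws of the nonnegative pairs with*
$$R_1\le C_1-L_1,\qquad R_2\le C_2-L_2,\qquad R_1+R_2\le C_0-L_1-L_2 .$$

**Theorem 3 (Non-masking MACs).** *Let $\sigma=\sigma(K)>0$ and $m=|\mathcal Y|$, and let the links have strength at most $\eta$, where $0<\eta\le\sigma^4/(40m)$.*

*(a) $\mathcal R\subseteq\mathcal R(600m^2\eta^2/\sigma^6)$.*

*(b) Let $\lambda_k,\nu_k\ge0$ and $\mu_k=\lambda_k+\nu_k$. If $\min_k\mu_k\le(1-11\eta/\sigma^2)\max_k\mu_k$, then $\sum_k(\lambda_kR_k+\nu_kR_{ek})$ has the same maximum on $\mathcal R$ as on $\mathcal R(0)$.*

**Remark 2.** Almost every MAC with $m\ge|\mathcal X_1|+|\mathcal X_2|-1$ is non-masking. The pairs $(r,v)$ with $\|v\|=1$ form a semialgebraic set of dimension $|\mathcal X_1|+|\mathcal X_2|-3$. For each pair, $K(r,v)=0$ imposes $m-1$ independent affine conditions on $K$. The same count applies to $(u,s)$.

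The last theorem of this section shows how a failure of regularity obstructs equality, however noisy the links are.

**Theorem 4 (Obstruction).** *Let $(r,s)$ maximize $\Phi$ among product input laws. Suppose that $u,v$ vanish outside the supports of $r,s$ and that $K(u,s)+K(r,v)=0$. Suppose also that $K_2(u,x_2)\ne0$ for some $x_2$ with $s(x_2)>0$, or that $K_1(x_1,v)\neq0$ for some $x_1$ with $r(x_1)>0$. Then the secrecy sum capacity exceeds $\max\Phi$, so $\mathcal R\ne\mathcal R(0)$.*

**Remark 3.** Suppose that $K$ is non-masking, that each link matrix has linearly independent rows, and that a maximizer of $\Phi$ has full support. If $|\mathcal Y|<|\mathcal X_1|+|\mathcal X_2|-1$, counting dimensions gives a nonzero pair $(u,v)$, and Theorem 4 applies. For such channels the output size in Remark 1 cannot be lowered.

## III. Gaussian and Binary Examples

### A. The Gaussian Case

Let $h_1,h_2\in\mathbb R^2$ be unit vectors with inner product $\rho$, and let
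$$Y=h_1X_1+h_2X_2+Z_0,\qquad Y_k=Y+Z_k .$$
The noises $Z_j\sim\mathcal N(0,N_jI)$ are independent, with $N_j>0$. User $k$ has average power at most $P_k$.

**Theorem 5.** *If*
$$\rho^2\le\frac{N_1N_2}{(N_0+N_1)(N_0+N_2)}, \tag{5}$$
*then the capacity-equivocation region is given by (1) and (2) with $t=0$ and*
$$C_k=\tfrac12\ln\Big(1+\frac{P_k}{N_0}\Big),\qquad C_0=\tfrac12\ln\frac{(N_0+P_1)(N_0+P_2)-\rho^2P_1P_2}{N_0^2},$$
$$L_1=\tfrac12\ln\Big(1+\frac{P_1}{N_0+N_2}\Big),\qquad L_2=\tfrac12\ln\Big(1+\frac{P_2}{N_0+N_1}\Big).$$

*Proof.* See Appendix F.

### B. The Binary Case

Let all alphabets be $\{-1,1\}$. The output $Y$ equals $X_1$ or $X_2$ according to a hidden fair coin. Both links are binary symmetric with crossover probability $(1-\delta)/2$, where $0<\delta\le\frac12$. Here $\sigma=\frac12$, and by (4) the links have strength at most $\eta=\delta^2$. Put
$$j(z)=\tfrac{1+z}2\ln(1+z)+\tfrac{1-z}2\ln(1-z),\qquad \Phi_0=\tfrac12\ln2-j(\delta)+2j(\delta/2).$$

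The inner bound of Liang and Poor [6] allows channel prefixing. With no common message, it is the convex hull of tuples generated by laws $p(q)p(v_1|q)p(x_1|v_1)p(v_2|q)p(x_2|v_2)$. Each generating tuple has $R_{e1}=0$, or has $R_{e2}=0$, or satisfies
$$R_{e1}+R_{e2}\le I(V_1,V_2;Y|Q)-I(V_1;Y_2|X_2,V_2,Q)-I(V_2;Y_1|X_1,V_1,Q). \tag{6}$$

**Theorem 6.** *For this channel, $R_{e1}+R_{e2}\le\Phi_0$ throughout $\mathcal R(0)$ and throughout the Liang–Poor inner bound. The secrecy sum capacity is at least $\Phi_0+\delta^4/32$, and it equals $\Phi_0+\Theta(\delta^4)$ as $\delta\to0$.*

*Proof.* See Appendix G.

Hence the order $\eta^2$ in Theorem 3(a) cannot be improved.

## IV. Conclusion

With sufficiently noisy links, the inner bound of [7] is the capacity-equivocation region for the MACs of Theorem 2. For every non-masking MAC it is correct up to a second-order term, and that term can be nonzero. The region for arbitrary links is not determined here. In particular, the binary multiplier channel and the scalar Gaussian channel of [7] lie outside Theorems 2, 3 and 5.

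## Appendix A. Preliminaries

### 1. Achievability of $\mathcal R(0)$

This is known [6], [7], and we recall the argument. Put $\bar R_k=\max\{R_k,R_{ek}+L_k\}$. Conditions (1) and (2) give
$$\bar R_k\le C_k,\qquad \bar R_1+\bar R_2\le C_0,\qquad \bar R_k-R_k\le L_k .$$
Draw $Q^N$ i.i.d., and draw codewords $x_k^N(w_k,j_k)$ independently from $\prod_ip(x_{k,i}|q_i)$. The two indices have rates $(1-\epsilon)R_k$ and $(1-\epsilon)(\bar R_k-R_k)$. Encoder $k$ chooses $J_k$ uniformly.

By the usual coding theorems, the receiver decodes all indices with vanishing average error. Each user, if told the other's message, can also decode the other's index $J_k$.

For a fixed codebook, $I(W_1,J_1;Y_2^N|X_2^N)$ is at most the average over the indices of
$$\sum_iD\big(K_2(x_{1,i},x_{2,i})\,\|\,K_2(p_{X_1|q_i},x_{2,i})\big).$$
Divided by $N$, this average converges in mean to $L_1$, and likewise for the other user. So some sequence of codebooks has all these properties at once. For it, Fano's inequality gives
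$$N\Delta_1=H(W_1,J_1)-I(W_1,J_1;Y_2^N|X_2^N)-o(N)\ge N\big((1-\epsilon)\bar R_1-L_1\big)-o(N).$$
The bound for $\Delta_2$ is symmetric. Let $\epsilon\to0$.

Since $C_k\ge L_k$ and $C_1+C_2\ge C_0$, any input law with $\Phi\ge0$ achieves the secrecy sum rate $\Phi$.

### 2. Three tools

The total correlation of a sequence is
$$\mathrm{TC}(Z^N)=\sum_iH(Z_i)-H(Z^N)=\sum_iI(Z^{i-1};Z_i).$$
Its conditional version is defined by averaging. Independent processing of the letters cannot increase it.

*Thinning.* The $\theta$-thinning $S^N$ of $Z^N$ keeps each letter independently with probability $\theta$ and erases it otherwise. This multiplies single-letter mutual informations and strengths by $\theta$. Since $I(S^{i-1};S_i)\le\theta I(Z^{i-1};Z_i)$,
$$\mathrm{TC}(S^N)\le\theta\,\mathrm{TC}(Z^N). \tag{7}$$

*Sum identity.* For any $S^N,E^N,J$, put $U_i=(S^{i-1},E_{i+1}^N)$. Telescoping $H(S^i,E_{i+1}^N|J)$ gives
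$$H(S^N|J)-H(E^N|J)=\sum_i\big[H(S_i|U_i,J)-H(E_i|U_i,J)\big]. \tag{8}$$
In particular,
$$\mathrm{TC}(E^N)-\mathrm{TC}(S^N)=\sum_i\big[I(U_i;E_i)-I(U_i;S_i)\big]. \tag{9}$$

*Comparison.* Let $U\to X\to(E,F)$. Suppose that the channel to $E$ has strength at most $\eta$, and that the channel to $F$ satisfies $\|Fp-Fp'\|\ge a\|p-p'\|$ for all $p,p'$. By Pinsker's inequality,
$$I(U;E)\le\tfrac\eta2\,\mathbb E\|P_{X|U}-P_X\|^2\le\frac{\eta}{a^2}\,I(U;F). \tag{10}$$

### 3. Reduction of the converse

Fix a code, and evaluate $C_j$ and $L_k$ with $Q$ equal to a uniform time index. Define
$$A=\mathrm{TC}(Y^N),\quad A_1=\mathrm{TC}(Y^N|X_2^N),\quad B_1=\mathrm{TC}(Y_2^N|X_2^N),\quad B_2=\mathrm{TC}(Y_1^N|X_1^N),$$
$$G=I(X_2^N;Y_1^N|X_1^N,W_2)-I(X_2^N;Y^N|W_2).$$
The channel is memoryless and the users are independent, so
$$I(X^N;Y^N)=NC_0-A,\qquad I(X_1^N;Y^N|X_2^N)=NC_1-A_1,$$
$$I(X_1^N;Y_2^N|X_2^N)=NL_1-B_1,\qquad I(X_2^N;Y_1^N|X_1^N)=NL_2-B_2. \tag{11}$$

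Write $\lesssim$ for inequality up to $o(N)$. Fano's inequality and degradedness give
$$N\Delta_1\lesssim I(X_1^N;Y^N|Y_2^N,X_2^N)=I(X_1^N;Y^N|X_2^N)-I(X_1^N;Y_2^N|X_2^N),$$
$$N\Delta_2\lesssim I(W_2;Y^N)-I(W_2;Y_1^N|X_1^N)=I(X_2^N;Y^N)-I(X_2^N;Y_1^N|X_1^N)+G.$$
Also $H(W_1)\lesssim I(X_1^N;Y^N|X_2^N)$ and $H(W_2)\lesssim I(X_2^N;Y^N)$. Therefore
$$\begin{aligned}
NR_1&\lesssim NC_1-A_1,\\
NR_2&\lesssim N(C_0-C_1)-A+A_1,\\
NR_{e1}&\lesssim N(C_1-L_1)-A_1+B_1,\\
NR_{e2}&\lesssim N(C_0-C_1-L_2)-A+A_1+B_2+G.
\end{aligned} \tag{12}$$
The same inequalities hold with the users exchanged.

**Lemma 1.** *If every code satisfies $B_1+B_2+\max\{G,0\}\le A+Nt$, then $\mathcal R\subseteq\mathcal R(t)$.*

*Proof.* Data processing gives $B_1\le A_1$, so (12) and its mirror image imply (1) up to $o(1)$. Adding the second and third lines of (12) gives the first inequality of (2), and the mirror image gives the second. Adding the last two lines gives the third. The vector $(C_0,C_1,C_2,L_1,L_2)$ lies in the convex hull of a compact set, so we may pass to a convergent subsequence. ∎

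## Appendix B. Proof of Theorem 1

Fix a sequence $\tilde x^N$, and generate $(Y^N,E_1^N,E_2^N)$ from the code's inputs by the chosen channel. By (3), the pairs $(W_1,E_1^N)$ and $(W_2,E_2^N)$ are independent. For $\mathcal S\subseteq\{1,2\}$, write $E_{\mathcal S}=(E_k)_{k\in\mathcal S}$. Then
$$\begin{aligned}
\sum_{k\in\mathcal S}H(W_k|E_k^N)+\sum_{k\notin\mathcal S}H(W_k)&=H(W_1,W_2|E_{\mathcal S}^N)\\
&\lesssim I(X^N;Y^N|E_{\mathcal S}^N)\le\sum_iI(X_i;Y_i|E_{\mathcal S,i}).
\end{aligned} \tag{13}$$
Here $X_i$ is the input pair at time $i$. The first inequality is Fano's, with an error term that does not depend on $\tilde x^N$. The second uses memorylessness.

Average (13) over $\tilde x^N$ drawn from the law of $X^N$. The term $H(W_k|E_k^N)$ averages to $N\Delta_k$. The $i$th term on the right depends only on $\tilde x_i$, so the right side averages to $NI(X;Y|E_{\mathcal S},\tilde X,Q)$. Inequalities (1) hold with the same $Q$, and the limit is taken as in Lemma 1. ∎

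## Appendix C. Proof of Theorem 2

An *$\eta$-observation* of $X_k^N$ is a sequence $E^N$ obtained from $X_k^N$ letter by letter, with fresh randomness, through finite channels of strength at most $\eta$. The channels may vary with time. For the fixed code, define
$$b_k(\eta)=\sup\mathrm{TC}(E^N),\qquad g(\eta)=\sup\big[I(X_2^N;E^N|W_2)-I(X_2^N;Y^N|W_2)\big].$$
The first supremum is over $\eta$-observations of $X_k^N$, and the second is over those of $X_2^N$. Note that $b_k(\eta)\le N\ln|\mathcal X_k|$.

Given a user's own codeword, its received sequence is distributed as an observation of the other codeword. Hence, for links of strength at most $\eta$,
$$B_k\le b_k(\eta),\qquad G\le g(\eta).$$

### 1. Transferring correlation between the users

**Lemma 2.** *Pass each $Y_i$ through a fixed channel to obtain $Z_i$, and let $K'$ be the resulting MAC. Suppose that $\|K'(r,v)\|\ge a\|v\|$ for all $r,v$, and that $\theta=5\eta/a^2\le1$. Let $S^N$ be the $\theta$-thinning of $Z^N$, and put $\Lambda=\mathrm{TC}(S^N|X_2^N)$. Then*
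$$b_2(\eta)\le\theta A+\Lambda,\qquad g(\eta)\le\Lambda .$$

*Proof.* Let $E^N$ be an $\eta$-observation of $X_2^N$. Consider one time index, with input laws $r,s$, and any $U$ that is independent of the fresh randomness at that time. Put $s_U=P_{X_2|U}$ and $\|\xi\|_*=(\mathbb E\|\xi\|^2)^{1/2}$.

Pinsker's inequality gives
$$\|P_{Z|U,X_2}-K'(r,X_2)\|_*^2\le2I(U;Z|X_2).$$
Averaging over $X_2$ given $U$ shows that $\|P_{Z|U}-K'(r,s_U)\|_*^2$ obeys the same bound. Apply the triangle inequality along the two chains
$$K'(r,s_U),\ P_{Z|U},\ K'(r,s)\qquad\text{and}\qquad K'(r,X_2),\ P_{Z|U,X_2},\ P_{Z|U},\ K'(r,s_U).$$
With $\mathbf 1_{X_2}$ the point mass at $X_2$, this gives
$$\begin{aligned}
a\|s_U-s\|_*&\le\sqrt{2I(U;Z|X_2)}+\sqrt{2I(U;Z)},\\
a\|\mathbf 1_{X_2}-s_U\|_*&\le2\sqrt{2I(U;Z|X_2)}+\sqrt{2I(X_2;Z|U)}.
\end{aligned}$$
By Definition 4, $I(U;E)\le\frac\eta2\|s_U-s\|_*^2$ and $I(X_2;E|U)\le\frac\eta2\|\mathbf 1_{X_2}-s_U\|_*^2$. Using $(2x+y)^2\le5(x^2+y^2)$ and the value of $\theta$, we obtain
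$$I(U;E)\le I(U;S)+I(U;S|X_2), \tag{14}$$
$$I(X_2;E|U)\le I(X_2;S|U)+I(U;S|X_2). \tag{15}$$

Now take $U_i=(S^{i-1},E_{i+1}^N)$ and $V_i=(U_i,W_2)$. The users are independent, so $(W_2,E^N)\to X_2^N\to S^N$ is a Markov chain and $H(S_i|X_{2,i})=H(S_i|X_2^N)$. Hence
$$\sum_iI(U_i;S_i|X_{2,i})\le\sum_iI(V_i;S_i|X_{2,i})\le\sum_i\big[H(S_i|X_2^N)-H(S_i|S^{i-1},X_2^N)\big]=\Lambda. \tag{16}$$
By (9), (14), (16) and (7),
$$\mathrm{TC}(E^N)\le\mathrm{TC}(S^N)+\Lambda\le\theta A+\Lambda .$$

For the second claim, apply (8) with $J=W_2$ and with $J=(W_2,X_2^N)$, and subtract:
$$\begin{aligned}
I(X_2^N;E^N|W_2)-I(X_2^N;S^N|W_2)&=\sum_i\big[I(X_2^N;E_i|V_i)-I(X_2^N;S_i|V_i)\big]\\
&\le\sum_i\big[I(X_{2,i};E_i|V_i)-I(X_{2,i};S_i|V_i)\big]\le\Lambda.
\end{aligned}$$
The last step uses (15) and (16). Finally, $I(X_2^N;S^N|W_2)\le I(X_2^N;Y^N|W_2)$. ∎

Let $0<\sigma\le\sigma(K)$ and $m=|\mathcal Y|$, and put
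$$\kappa=\eta/\sigma^2,\qquad \eta'=10m\kappa\ \ge\ \eta .$$
Assume $20\kappa\le1$. Apply Lemma 2 with $K'=\frac12K+\frac1{2m}$, so that $a=\sigma/2$ and $\theta=20\kappa$. By (4), each channel $K'(\cdot|\cdot,x_2)$ has strength at most $m/2$. Thus, given $X_2^N$, the sequence $S^N$ is an $\eta'$-observation of $X_1^N$, and $\Lambda\le b_1(\eta')$. It follows that
$$b_2(\eta)\le20\kappa A+b_1(\eta'), \tag{17}$$
$$B_1+B_2+\max\{G,0\}\le20\kappa A+3b_1(\eta'). \tag{18}$$

By (18) and Lemma 1, Theorem 2 follows once we prove, for all small $\eta$, that
$$b_1(\eta')\le c\,\eta A, \tag{19}$$
where neither $c$ nor the range of $\eta$ depends on the code or its length. We may take the binary or revealed user to be user 1.

### 2. Proof of part (a)

On $\{-1,1\}^N$ with the uniform measure, put $\mathrm{Ent}(h)=\langle h,\ln h\rangle$. For $\rho\in[0,1]^N$, let $T_\rho$ be the Markov operator that flips coordinate $i$ independently with probability $(1-\rho_i)/2$. These operators are self-adjoint, and $T_\rho T_{\rho'}=T_{\rho\rho'}$, where products are coordinatewise.

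**Lemma 3.** *Let $h$ be a probability density, let $0<\tau<1$, and let $\rho$ be any random vector in $[\tau,1]^N$. Then $\mathrm{Ent}(\mathbb E\,T_\rho h)\ge\mathrm{Ent}(T_\tau h)$.*

*Proof.* Nonnegativity of divergence gives $\mathrm{Ent}(\mathbb E\,T_\rho h)\ge\mathbb E\langle T_\rho h,\ln T_\tau h\rangle$. For fixed $\rho$, put $\alpha=\sqrt{\tau/\rho}$ and $\beta=\sqrt{\tau\rho}$. By Jensen's inequality, $\ln T_\tau h=\ln T_\alpha T_\beta h\ge T_\alpha\ln T_\beta h$. Therefore
$$\langle T_\rho h,\ln T_\tau h\rangle\ge\langle T_\alpha T_\rho h,\ln T_\beta h\rangle=\mathrm{Ent}(T_\beta h)\ge\mathrm{Ent}(T_\tau h).$$
The last step is data processing, since $\beta_i\ge\tau$ for every $i$. ∎

Let $\mathcal X_1=\{0,1\}$, identify $r$ with the probability of $1$, and put $u=(-1,1)$. Let $\mathcal D$ be the compact convex set of all vectors $K(u,s)$, and let $\mathcal V_r$ be the span of the vectors $K(r,x_2)$.

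These two sets are disjoint. Indeed, a common point would have total mass zero, so it would equal $K(r,v)$ with $v$ summing to zero, contrary to regularity. For the same reason the vectors $K(r,x_2)$ are linearly independent, so $\mathcal V_r$ varies continuously with $r$. Hence the Euclidean distance from $\mathcal D$ to $\mathcal V_r$ is at least $2\tau$ for all $r\in[0,1]$, for some $\tau\in(0,1)$.

By separation, there is a vector $f_r\perp\mathcal V_r$ of Euclidean norm $\frac12$ whose inner product with every point of $\mathcal D$ is at least $\tau$. Since $K(x_1,x_2)=K(r,x_2)+(x_1-r)K(u,x_2)$,
$$\mathbb E[f_r(Y)\mid x_1,x_2]=(x_1-r)\,\rho_r(x_2),\qquad \tau\le\rho_r(x_2)\le1. \tag{20}$$

Let $r_i=\mathbb EX_{1,i}$. Generate signs $\Xi_i$ from $X_{1,i}$ with conditional mean $X_{1,i}-r_i$. Generate signs $Z_i$ from $Y_i$ with conditional mean $f_{r_i}(Y_i)$. All these signs are unbiased, so for either sequence the total correlation is Ent of its density.

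Let $h$ be the density of $\Xi^N$. By (20) and the independence of the users, $Z^N$ has density $\mathbb E\,T_\rho h$, where $\rho_i=\rho_{r_i}(X_{2,i})$. Let $F_i$ be signs generated from $X_{1,i}$ with conditional mean $\tau(X_{1,i}-r_i)$. Then $F^N$ has density $T_\tau h$, and Lemma 3 gives
$$\mathrm{TC}(F^N)\le\mathrm{TC}(Z^N)\le A .$$

The channel from $X_{1,i}$ to $F_i$ meets the hypothesis of (10) with $a=\tau/2$. Take $\eta$ so small that $\theta=4\eta'/\tau^2\le1$, and let $S^N$ be the $\theta$-thinning of $F^N$. For any $\eta'$-observation $E^N$ of $X_1^N$, every term on the right of (9) is nonpositive, by (10). Hence $b_1(\eta')\le\mathrm{TC}(S^N)\le\theta A$, which is (19). ∎

### 3. Proof of part (b)

Put $d=|\mathcal X_1|$ and $\sigma=\sigma(K^0)/2$. If $\epsilon\le\sigma$, then $\sigma(K)\ge\sigma$, so (17) and (18) hold.

Since $K^0$ reveals user 1, every signed measure in its kernel has zero $X_1$-marginal. By linear duality there are functions $f_z$, for $z\in\mathcal X_1$, such that
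$$\sum_yK^0(y|x_1,x_2)f_z(y)=\mathbf 1\{x_1=z\}.$$
Define a channel from $\mathcal Y$ to $\mathcal X_1$ by
$$\Gamma(z|y)=\frac1d+\alpha\Big(f_z(y)-\frac1d\sum_{z'}f_{z'}(y)\Big),$$
with $\alpha>0$ so small that all entries are at least $1/(2d)$. The cascade of $K^0$ and $\Gamma$ is $(1-\alpha)/d+\alpha\mathbf 1\{x_1=z\}$. So for $\epsilon\le\alpha/2$, the cascade $K'$ of $K$ and $\Gamma$ satisfies
$$\|K'(u,s)\|\ge\tfrac\alpha2\|u\|,\qquad\|K'(x_1,v)\|\le\epsilon\|v\|.$$

Apply Lemma 2 to $K'$, with the users exchanged and with strength $\eta'$. The thinning parameter is $\theta=20\eta'/\alpha^2=c_0\eta$, where $c_0=200m/(\alpha\sigma)^2$. Take $\eta$ so small that $2\theta\le1$. Then
$$b_1(\eta')\le\theta A+\mathrm{TC}(S^N|X_1^N).$$

Given $X_1^N$, the $2\theta$-thinning of $Z^N$ is an observation of $X_2^N$. By (4), its strength is at most $4d\epsilon^2c_0\eta$. Choose $\epsilon$ so that also $4d\epsilon^2c_0\le1$. Thinning that sequence by a further factor $\frac12$ gives $S^N$, so (7) yields $\mathrm{TC}(S^N|X_1^N)\le\frac12b_2(\eta)$. With (17),
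$$b_1(\eta')\le\theta A+10\kappa A+\tfrac12b_1(\eta').$$
Since $b_1(\eta')$ is finite, $b_1(\eta')\le(2\theta+20\kappa)A$. This is (19), uniformly over the neighborhood of $K^0$. ∎

## Appendix D. Proof of Theorem 3

**Lemma 4.** *If $\sigma=\sigma(K)>0$, then $b_1(\zeta)\le(\zeta/\sigma^2)(A+2\zeta N)$ for every $\zeta>0$.*

*Proof.* Let $E^N$ be a $\zeta$-observation of $X_1^N$, and let $U$ be a conditionally independent copy of $E^N$ given $X_1^N$. The pairs $(E^{i-1},E_i)$ and $(U^{i-1},E_i)$ have the same law. Also $X_{2,i}$ is independent of $(U,X_{1,i})$, so (10) gives
$$I(E^{i-1};E_i)\le I(U;E_i)\le(\zeta/\sigma^2)\,I(U;Y_i).$$
Next,
$$\sum_iI(U;Y_i)\le\sum_iH(Y_i)-H(Y^N|U)=A+I(U;Y^N).$$
Finally, $I(U;Y^N)\le I(U;X_1^N)\le\sum_iI(X_{1,i};E_i)\le2\zeta N$, by Definition 4. ∎

*Part (a).* Lemma 4 and (18) give
$$B_1+B_2+\max\{G,0\}\le\Big(\frac{20\eta}{\sigma^2}+\frac{30m\eta}{\sigma^4}\Big)A+\frac{600m^2\eta^2}{\sigma^6}N .$$
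Since $m\ge2$ and $\sigma\le1$, the coefficient of $A$ is at most $40m\eta/\sigma^4\le1$. Apply Lemma 1.

*Part (b).* By symmetry and scaling, take $\mu_1=1$ and $\mu_2\le1-11\kappa$. Lemma 2 with $Z=Y$, together with (7), gives
$$B_2\le5\kappa(A+A_1),\qquad G\le5\kappa A_1 .$$
Degradedness and (10), applied for each value of $X_2^N$, give
$$B_1\le\sum_iI(Y^{i-1};Y_{2,i}|X_2^N)\le\kappa A_1 .$$
Add the lines of (12) with weights $\lambda_1,\lambda_2,\nu_1,\nu_2$. The correction terms total
$$-\mu_2A-(1-\mu_2)A_1+\nu_1B_1+\nu_2(B_2+G)\le-\mu_2(1-5\kappa)A-(1-\mu_2-11\kappa)A_1\le0.$$
So, up to $o(1)$, the weighted sum is at most its value at the tuple
$$(C_1,\ C_0-C_1,\ C_1-L_1,\ C_0-C_1-L_2).$$
This tuple satisfies (1) and (2) with $t=0$. Its last entry is nonnegative because (10), with $U=X_2$, gives $L_2\le\kappa I(X_2;Y|Q)=\kappa(C_0-C_1)$. ∎

## Appendix E. Proof of Theorem 4

Treat two channel uses as one. For small $\epsilon>0$, give the users the laws
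$$r\otimes r+\epsilon\,u\otimes u\qquad\text{and}\qquad s\otimes s-\epsilon\,v\otimes v .$$
Their one-letter marginals are $r$ and $s$. By (11), the value of $\Phi$ for the doubled channel is
$$2\Phi(r,s)-A+B_1+B_2. \tag{21}$$

Since $K(u,s)=-K(r,v)$, the terms linear in $\epsilon$ cancel in the output law, which equals
$$K(r,s)^{\otimes2}-\epsilon^2K(u,v)^{\otimes2}.$$
The vector $K(u,v)$ vanishes outside the support of $K(r,s)$. So the $\chi^2$ bound gives $A=O(\epsilon^4)$.

Suppose that $K_2(u,x_2)\ne0$ and $s(x_2)>0$; the other case is symmetric. User 2 sends $(x_2,x_2)$ with probability bounded away from zero. Given this event, the law of its two outputs differs from the product of their marginals by $\epsilon K_2(u,x_2)^{\otimes2}$. Pinsker's inequality gives $B_1\ge c\epsilon^2$ for some $c>0$.

For small $\epsilon$, (21) therefore exceeds $2\max\Phi$, which is nonnegative. By Appendix A.1, half of (21) is an achievable secrecy sum rate. ∎

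## Appendix F. Proof of Theorem 5

Put $H=[h_1\ h_2]$, $M=H^{\mathsf T}H/N_0$ and $\Sigma=\mathrm{diag}(N_0+N_2,\,N_0+N_1)$. The matrix $M-\Sigma^{-1}$ has positive diagonal entries, and (5) says that its determinant is nonnegative. So it equals $B^{\mathsf T}B$ for some $2\times2$ matrix $B$. With independent standard Gaussian vectors $Z',Z''$, let
$$E=X+\Sigma^{1/2}Z',\qquad F=BX+Z''.$$

The statistic $H^{\mathsf T}Y/N_0$ is sufficient for $X$ and has conditional law $\mathcal N(MX,M)$. The vector $\Sigma^{-1}E+B^{\mathsf T}F$ has the same conditional law. Hence $Y$ can be simulated from $(E,F)$.

User 2 loses nothing by subtracting $h_2X_2$ and projecting onto $h_1$, and this leaves a copy of $E_1$. Similarly, user 1 has a copy of $E_2$. Thus $N\Delta_k=H(W_k|E_k^N)$, and (13) holds with $(E,F)$ in place of $Y$.

Let $O_i$ consist of the coordinates of $(E_i,F_i)$ outside $E_{\mathcal S,i}$. The $i$th term in (13) is the differential entropy $h(O_i|E_{\mathcal S,i})$ minus a constant. Let $\Theta$ be the regression matrix of $O$ on $E_{\mathcal S}$ for independent Gaussian inputs of powers $P_1,P_2$. Then
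$$h(O_i|E_{\mathcal S,i})\le\tfrac12\ln\det\big(2\pi e\,\mathrm{Cov}(O_i-\Theta E_{\mathcal S,i})\big).$$
The users are independent, so $\frac1N\sum_i\mathrm{Cov}(X_i)\preceq\mathrm{diag}(P_1,P_2)$. By concavity and monotonicity of $\ln\det$, the right side of (13) is at most its Gaussian value, namely $N(C_0-\sum_{k\in\mathcal S}L_k)$. This proves (2) and the sum-rate bound in (1).

The remaining bounds in (1) are the Gaussian wiretap converse of [3], applied after giving the receiver the other user's codeword. Achievability follows from Appendix A.1 with Gaussian codebooks of variance slightly below $P_k$. The average powers of these codebooks converge in mean, so the selected codes meet the power constraints. ∎

## Appendix G. Proof of Theorem 6

**The single-letter maximum.** For independent inputs with means $m_1,m_2$, direct computation gives
$$\Phi=\frac{1+m_1m_2}{2}\big(\ln2-2j(\delta)\big)-j\Big(\frac{m_1+m_2}2\Big)+\mathbb Ej\Big(\delta\frac{m_1+X_2}2\Big)+\mathbb Ej\Big(\delta\frac{m_2+X_1}2\Big).$$
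This equals $\Phi_0$ at $m_1=m_2=0$.

We have $j(z)\ge z^2/2$ and $j'=\operatorname{artanh}$, and $j''\le\frac43$ on $[-\frac12,\frac12]$. Expanding the last two terms about $\delta X_2/2$ and $\delta X_1/2$ gives
$$\Phi-\Phi_0\le\gamma\,m_1m_2-\frac{m_1^2+m_2^2}{12},\qquad \gamma=\frac{\ln2}2-\frac14+\delta\operatorname{artanh}\frac\delta2-j(\delta).$$
Comparing power series shows that $0\le\delta\operatorname{artanh}(\delta/2)\le j(\delta)\le j(\frac12)<0.14$. Hence $|\gamma|<\frac16$, and $\max\Phi=\Phi_0$.

**Prefixing does not help.** Each link output can be simulated from the $\delta$-thinning of $Y$. So $L_k\le\delta C_k\le C_0/2$, and $\Phi\ge0$ for every product law. The right side of (6) equals
$$\mathbb E\,\Phi(P_{X_1|Q},P_{X_2|Q})-\mathbb E\,\Phi(P_{X_1|V_1},P_{X_2|V_2}),$$
which is therefore at most $\Phi_0$.

If one equivocation is zero, the other is at most $\max C_k$. This is the capacity $\ln\frac54<0.23$ of a Z-channel with crossover probability $\frac12$. The function $j(\delta)-2j(\delta/2)$ is increasing and is below $0.07$ at $\delta=\frac12$, so $\Phi_0>0.27$. This proves the first assertion.

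**Two letters do help.** Let $\xi_1,\xi_2$ be independent fair signs. Over two channel uses, user 1 sends $(\xi_1,\xi_1)$ and user 2 sends $(\xi_2,-\xi_2)$.

The receiver's two outputs are unbiased signs with correlation $\mathbb E[(\xi_1+\xi_2)(\xi_1-\xi_2)]/4=0$. They are thus independent, and $A=0$. Given its own input, each user sees two signs with covariance $\pm\delta^2/4$. Their joint law is at $\ell_1$ distance $\delta^2/4$ from the product of their marginals, so $B_k\ge\delta^4/32$ by Pinsker's inequality.

By (21), the secrecy sum rate $\Phi_0+\delta^4/32$ is achievable. Theorem 3(a), with $\eta=\delta^2$, gives the upper bound $\Phi_0+O(\delta^4)$. ∎
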